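# TT-RANKS OF THE LOWEST EIGENVECTOR OF A GAPPED FEW-BODY OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermitian operators in $d$ dimensions are considered in which each term couples a bounded number of modes and the total interaction strength per mode is bounded. The one-dimensional parts must satisfy a commutator bound and an eigenvalue-counting bound. Both hold for bounded matrices of bounded size, and for standard discretizations of Schrödinger operators uniformly in the grid. It is proved that if such an operator has bounded TT-ranks and a spectral gap bounded from below, then the unfoldings of its lowest eigenvector have $\varepsilon$-ranks $\mathcal O(\varepsilon^{-p})$, uniformly in $d$ and in the mode sizes. No locality is assumed: every mode may interact with every other. Under the same assumptions the eigenvector has approximate TT-ranks polynomial in $d/\varepsilon$, and a deterministic algorithm based on TT-rounding computes the smallest eigenpair in polynomial time without an initial guess. The constants come from a compactness argument and are not explicit.

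**Key words.** tensors, TT-format, eigenvalue problems, area law, rounding

**AMS subject classifications.** 15A69, 65F15, 46L10, 81P40

## 1. Introduction

The tensor-train (TT) format [19] is useful for a high-dimensional eigenvalue problem only if both the operator and the eigenvector have small ranks. The ranks of the operator can be read off from its coefficients. Those of the eigenvector are usually found by experiment. For instance, the 19-dimensional Schrödinger operator of [19, section 5] couples all pairs of variables through $\cos(x_i-x_j)$. Its TT-ranks are at most 10, and the computed eigenvector had TT-ranks at most 4 on every grid. No explanation was given, and it was left open whether the computed eigenvalue is the smallest one.

Kressner and Uschmajew [13] studied general low-rank operators and proved algebraic decay of the singular values of the eigenvector. Their exponent depends on the gap divided by the width of the spectrum, which tends to zero as $d$ or the grid size grows. Their prefactor depends on the overlap of the eigenvector with rank-one matrices, which they bound only under a strong contraction condition.

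Bounds that are uniform in $d$ are known as *area laws*, and their proofs use the geometry of the interaction. For gapped chains see Hastings [10] and Arad, Kitaev, Landau, and Vazirani [4]; a polynomial algorithm was found by Landau, Vazirani, and Vidick [16]. There are extensions to unbounded nearest-neighbor operators [3], to chains whose couplings decay faster than the inverse square [15], to trees of fractal dimension below two [1], and recently to the square lattice [18].

Kim and Kuwahara [11] treated all-to-all operators in which *every* pair coupling is $\mathcal O(1/d)$; see also [12]. They obtained entropy $\mathcal O(\log d)$ and TT-ranks $d^{\mathcal O(\log^2(1/\varepsilon))}$, with constant entropy and a fast algorithm under permutation symmetry. None of these results applies, for example, to a chain of unit strength with an added nonuniform all-to-all coupling.

We replace geometry by the rank of the operator and ask three questions:

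- Does a bound on the rank of one unfolding of the operator bound the $\varepsilon$-rank of the same unfolding of the eigenvector?
- Do bounded TT-ranks of the operator give polynomial TT-ranks of the eigenvector?
- Can the smallest eigenpair then be computed in polynomial time?

All three answers are positive for few-body operators with bounded strength per mode, regular one-dimensional parts, and a spectral gap. The precise assumptions are (A1)–(A4) below. The total strength of the coupling between two halves of the modes may be of order $d$. Where the results cited above apply, several of them give better and explicit constants, and some allow couplings of large rank.

The main step is to show that, in any limit of such problems, the operators acting on one side of an unfolding generate an injective von Neumann algebra. Connes' theorem [7] then produces low-rank vectors of almost minimal energy. Several ingredients have been used elsewhere:

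- the passage from commuting operators to tensor products, in the study of Tsirelson's problem [20];
- the nearly canonical commutation relations of normalized sums [8];
- the Lieb–Robinson argument [17];
- the control of fluctuations by a gap [14];
- soft thresholding of singular values [5];
- the enumeration of boundary data of constant size [16].

## 2. Definition of the class and main results

We work in $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_d}$. Vectors carry the Frobenius norm and operators the spectral norm. Scalar products are linear in the second argument.

On mode $i$ there are a Hermitian matrix $h_i$, shifted so that its smallest eigenvalue is $0$, and Hermitian matrices $W_i^\mu$ with $\|W_i^\mu\|\le1$. A *label* is a set $Z=\{(i_1,\mu_1),\dots,(i_s,\mu_s)\}$ with distinct modes and $1\le s\le\kappa$. We put $W_Z=W_{i_1}^{\mu_1}\cdots W_{i_s}^{\mu_s}$ and write $i\in Z$ if $i$ is a mode of $Z$. The operator is

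$$H=\sum_{i=1}^d h_i+\sum_Z\sigma_ZW_Z,\qquad \sigma_Z\in\mathbb R. \tag{2.1}$$

Fix numbers $g,\gamma>0$ and a finite function $w$. The assumptions are the following.

- **(A1)** $\sum_{Z\ni i}|\sigma_Z|\le g$ for each $i$.
- **(A2)** Either $\|[W_i^\mu,h_i]\|\le g$ for all $i,\mu$, or else $[W_i^\mu,W_i^{\mu'}]=0$ and $\|[W_i^\mu,[W_i^{\mu'},h_i]]\|\le g$ for all $i,\mu,\mu'$.
- **(A3)** Each $h_i$ has at most $w(t)$ eigenvalues in $[0,t]$, counted with multiplicity, for every $t\ge0$.
- **(A4)** The smallest eigenvalue $\lambda$ of $H$ is simple, and all others are at least $\lambda+\gamma$.

If $n_i$ and $\|h_i\|$ are bounded, (A2) and (A3) hold automatically. Let $\psi$ be a unit eigenvector for $\lambda$, and put $G=H-\lambda I$.

Split the modes into a set $L$ and its complement $R$. The *coupling matrix* is $\Sigma_L=[\sigma_{Z\cup Z'}]$, with rows indexed by labels in $L$ and columns by labels in $R$. Entries involving more than $\kappa$ modes are zero. If $I,W_i^1,W_i^2,\dots$ are linearly independent for each $i$, then $\operatorname{rank}\Sigma_L$ is at most the rank of the corresponding unfolding of $H$. The latter is always at most $\operatorname{rank}\Sigma_L+2$. Thus bounded TT-ranks of $H$ amount to

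$$\operatorname{rank}\Sigma_{\{1,\dots,k\}}\le m,\qquad k=1,\dots,d-1. \tag{2.2}$$

The letter $C$ denotes constants that depend only on $\kappa,g,w,\gamma,m$.

**THEOREM 2.1.** *Let* (A1)–(A4) *hold, and let $L$ be any set of modes with $\operatorname{rank}\Sigma_L\le m$. For every $0<\varepsilon<1$ the unfolding of $\psi$ with row modes $L$ is within distance $\varepsilon$ of a matrix of rank at most $C\varepsilon^{-p}$. Here $p=p_0(1+1/\gamma)$, and $p_0$ depends only on $\kappa,g,m$.*

In particular, the entropy $-\sum s_j^2\log s_j^2$ of the singular values $s_j$ of this unfolding is at most $C$. Applying [19, Theorem 2.2] with accuracy $\varepsilon/\sqrt d$ in each unfolding gives the following.

**COROLLARY 2.2.** *Under* (A1)–(A4) *and* (2.2), *$\psi$ is within distance $\varepsilon$ of a tensor with TT-ranks at most $C(\sqrt d/\varepsilon)^p$.*

Let $\Lambda$ be the number of input entries (the nonzero $\sigma_Z$ and the entries of $h_i,W_i^\mu$) plus $\sum_i\|h_i\|$. We count arithmetic operations and assume that QR, SVD, and Hermitian eigenvalue decompositions are computed exactly at their usual cost.

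**THEOREM 2.3.** *For fixed $\kappa,g,w,\gamma,m$ there is a deterministic algorithm with the following property. Given $H$ satisfying* (A1)–(A4) *and* (2.2), *and $0<\varepsilon<1$, it uses at most $C(\Lambda/\varepsilon)^C$ operations and returns a unit vector $v$ in the TT-format with*

$$\langle v,Hv\rangle\le\lambda+\varepsilon^2,\qquad \min_\theta\|v-e^{\mathrm i\theta}\psi\|\le\varepsilon .$$

*Remark.* The rank condition cannot be dropped, as independent entangled pairs joining $L$ to $R$ show. The chains of [9] have inverse polynomial gap and unbounded entropy, so (A4) is needed, and after rescaling they show the same for (A1). The four-particle example of [2] shows that (A3) is needed.

## 3. Commutator estimates

We measure a matrix $y$ on mode $i$ either by $\|y\|$ or by

$$\|y\|_h=\max\{\|y\|,\ \|(I+h_i)^{1/2}y(I+h_i)^{-1/2}\|,\ \|(I+h_i)^{-1/2}y(I+h_i)^{1/2}\|\}.$$

Both norms are submultiplicative and invariant under adjoints and under conjugation by $e^{\mathrm ith_i}$.

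A *monomial* is a product of matrices of norm at most one, one for each mode of a nonempty set called its support. An *expansion* $X=\sum_lc_lY_l$ into monomials has *degree* $s$ if all supports have at most $s$ modes. For a given expansion put

$$\iota_i(X)=\sum_{l:\ i\in\operatorname{supp}Y_l}|c_l|,\qquad |X|_q=\|\iota(X)\|_{\ell_q}.$$

Then $\|X\|\le\sum|c_l|\le|X|_1$. The matrix $M_{ij}(X)=\sum_{l:\ i,j\in\operatorname{supp}Y_l}|c_l|$ is symmetric, and its row sums are at most $s|X|_\infty$.

Let $X,X'$ have degrees $s,s'$. Only monomials with intersecting supports contribute to $[X,X']$. Hence this commutator has an expansion of degree $s+s'$ whose coefficients have absolute sum at most $2\sum_i\iota_i(X)\iota_i(X')$. Moreover, entrywise,

$$\iota([X,X'])\le2s'|X|_\infty\,\iota(X')+2M(X)\,\iota(X').$$

It follows that

$$|[X,X']|_1\le2(s+s')|X|_2|X'|_2,\qquad |[X,X']|_q\le2(s+s')|X|_\infty|X'|_q\quad(q=1,2). \tag{3.1}$$

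Next, let $K\ge0$, let $A$ be Hermitian, and let $\|[A,[A,K]]\|\le2b$. The operators $e^{\mp\mathrm itA}Ke^{\pm\mathrm itA}$ are both nonnegative. They differ from $K\pm\mathrm it[K,A]$ by at most $bt^2$ in norm. Therefore

$$e^{-\mathrm itA}Ke^{\mathrm itA}\le2K+2bt^2,\qquad \pm\mathrm i[A,K]\le\delta K+b/\delta\quad(\delta>0). \tag{3.2}$$

By (A2) this applies to $K=h_i$ and $A=W_i^\mu$, and gives $\|e^{\mathrm itW_i^\mu}\|_h\le C(1+|t|)$. Since $W_i^\mu=\int\varphi(t)e^{\mathrm itW_i^\mu}dt$ for a fixed Schwartz function $\varphi$, we get $\|W_i^\mu\|_h\le C$. So for combinations of the $W_Z$ the choice of the norm affects $|\cdot|_q$ only by a constant.

**LEMMA 3.1.** *If $\operatorname{rank}\Sigma_L\le m$, then*

$$H=H_L+H_R+\sum_{a=1}^mA_aB_a,$$

*where $H_L,H_R$ collect the terms within $L$ and $R$, and $A_a,B_a$ are real combinations of the $W_Z$ in $L$ and $R$, respectively. For each $a$ and all $X,X'\in\{A_a,B_a\}$ one has $|X|_1|X'|_\infty\le C$.*

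*Proof.* Identify a real vector $u$ with $\sum u_ZW_Z$. Then $|\cdot|_1$ and $|\cdot|_\infty$ are norms on the column space of $\Sigma_L$. By John's theorem each is within a factor $\sqrt m$ of a Euclidean norm. Take a basis $u_a$ that is orthogonal for both Euclidean norms. The dual basis satisfies

$$|u_a|_q\,|u_a^*(u)|\le\sqrt m\,|u|_q,\qquad q=1,\infty.$$

Apply $u_a^*$ to the columns of $\Sigma_L$ to get a vector $v_a$, so that $\Sigma_L=\sum u_av_a^\top$.

By (A1), the columns whose labels contain a given mode have $|\cdot|_1$-norms with sum at most $\kappa g$. Hence $|u_a|_1|v_a|_\infty\le\sqrt m\,\kappa g$. Also $|v_a|_1\le\kappa\,u_a^*(\Sigma_L\theta)$ for a suitable vector of signs $\theta$, and $|\Sigma_L\theta|_\infty\le g$. Hence $|u_a|_\infty|v_a|_1\le\sqrt m\,\kappa g$.

Rescale each pair so that $|u_a|_1=|v_a|_1$, and add zero terms if the rank is less than $m$. ∎

We call the $A_a$ and $B_a$ *fields*. A field $F$ satisfies $|F|_\infty^2\le|F|_2^2\le|F|_1|F|_\infty\le C$, although its norm may be large.

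An operator on all modes, or on $L$, is called *admissible* if it has the form $K=\sum h_i+V+cI$. Here the sum runs over these modes, $c$ is real, and $V$ is Hermitian with an expansion in the norm $\|\cdot\|_h$ of degree $2\kappa$ and $|V|_\infty\le C$. The operator $G$ is admissible. We write $\operatorname{ad}_FY=[F,Y]$.

**LEMMA 3.2.** *Let $K$ be admissible and let $F,F_1,F_2,\dots$ be fields.*

(a) *The norms of $\operatorname{ad}_{F_1}\cdots\operatorname{ad}_{F_s}F$ for $s\ge1$, and of $\operatorname{ad}_{F_1}\cdots\operatorname{ad}_{F_s}K$ for $s\ge2$, are bounded by constants $C_s$.*

(b) *If $K\ge0$, then for each of its modes $h_i\le K+C$, and $y^*(I+K)y\le C(I+K)$ for every $y$ on that mode with $\|y\|_h\le1$.*

*Proof.* (a) Use expansions in the spectral norm. By (3.1), $|[F_1,F]|_1\le C$. Likewise $|[F_2,V]|_2\le C$, and so $|[F_1,[F_2,V]]|_1\le C$.

In the first case of (A2) we have $|[F_2,\sum h_i]|_2\le C$, and the same argument applies to $\sum h_i$. In the second case all $W_Z$ commute. Then $[W_Z,[W_{Z'},h_i]]$ vanishes unless $i\in Z$ and $i\in Z'$, in which case it is $g$ times a monomial. This gives

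$$\Big|\Big[F_1,\Big[F_2,\sum h_i\Big]\Big]\Big|_1\le C\sum_i\iota_i(F_1)\iota_i(F_2)\le C.$$

Further commutators are bounded by the second inequality of (3.1) with $q=1$.

(b) Write $K=h_i+K'+V_i$, where $V_i$ collects the monomials of $V$ containing $i$. Then $\|V_i\|\le C_1=|V|_\infty$, and $K'$ acts trivially on mode $i$. Since $K\ge0$ and $h_i$ has the eigenvalue $0$, the operator $K''=K'+C_1$ is nonnegative. Thus

$$I+K\le I+h_i+K''\le I+K+2C_1.$$

It remains to note that $y^*(I+h_i)y\le I+h_i$ and $y^*K''y\le K''$. ∎

For $K=G$ the constants in (a) depend only on $\kappa,g,m,s$. Commutators do not change when the fields are shifted by real numbers.

For a word $F^\alpha=F_1\cdots F_s$ in shifted fields we shall use the Leibniz formula

$$F^\alpha Y=\sum_{S\subset\{1,\dots,s\}}\operatorname{ad}_S(Y)\,F^{\alpha\setminus S}. \tag{3.3}$$

Here $\operatorname{ad}_S$ is the ordered product of the $\operatorname{ad}_{F_j}$ with $j\in S$, and $\alpha\setminus S$ is the word with these positions deleted. Put $\widehat F=F-\langle\psi,F\psi\rangle$.

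**LEMMA 3.3.** *For every word of length $s$ one has $\|\widehat F^\alpha\psi\|\le C_s$.*

*Proof.* Let $\|\xi\|_G^2=\|\xi\|^2+\langle\xi,G\xi\rangle$. We bound $\|\xi\|_G$ for $\xi=\widehat F^\alpha\psi$ by induction on $s$.

Apply (3.3) with $Y=G$ to $\psi$. The left side is zero, and the term with empty $S$ is $G\xi$. Terms with $|S|\ge2$ contain bounded operators. For $|S|=1$, (3.2) gives $|\langle\xi,[F,G]\xi'\rangle|\le C\|\xi\|_G\|\xi'\|_G$. So the induction hypothesis yields $\langle\xi,G\xi\rangle\le C_s\|\xi\|_G$.

The number $\langle\psi,\xi\rangle$ is zero for $s=1$. For $s>1$ it is bounded by $\|\widehat F_1\psi\|\,\|\widehat F_2\cdots\widehat F_s\psi\|\le C_s$. By (A4),

$$\|\xi\|^2\le\gamma^{-1}\langle\xi,G\xi\rangle+|\langle\psi,\xi\rangle|^2.$$

Thus $\|\xi\|_G^2\le C_s\|\xi\|_G+C_s$. ∎

## 4. Approximation with a fixed accuracy

In sections 4 and 5 the set $L$ is fixed, and the rank of a vector means the rank of its unfolding. This section proves the qualitative form of Theorem 2.1.

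**PROPOSITION 4.1.** *For each $\varepsilon>0$ there is a number $r$, depending only on $\varepsilon,\kappa,g,w,\gamma,m$, such that $\psi$ is within distance $\varepsilon$ of a vector of rank at most $r$.*

### 4.1. Separation of the two sides

Put $D_a=\widehat A_a-\widehat B_a=A_a-B_a-x_a$. Adding $\frac12\sum D_a^2$ to $G$ cancels the coupling:

$$G+\tfrac12\sum_aD_a^2=K_L+K_R+cI. \tag{4.1}$$

Here $K_L$ and $K_R$ act on $L$ and $R$ and are normalized to have smallest eigenvalue $0$. The left side is nonnegative, so $c\ge0$. Taking the mean value in $\psi$ and using Lemma 3.3, we get

$$c+\langle\psi,K_L\psi\rangle\le C. \tag{4.2}$$

Up to a constant, $K_L=H_L+\frac12\sum A_a^2-\sum x_aA_a$. We have $|A_a^2|_\infty\le2|A_a|_1|A_a|_\infty$ and $|x_a|\le|A_a|_1+|B_a|_1$. By Lemma 3.1, $K_L$ is therefore admissible.

### 4.2. The limit algebra

Consider any sequence of problems with the same parameters, indexed by $\nu$. The index is usually omitted, and $K=K_L$. By adding modes of size one we may assume that $|L|\to\infty$. In this subsection expansions are taken in the norm $\|\cdot\|_h$.

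Let $\mathcal Q_0$ consist of the sequences of operators on $L$ that have expansions with bounded degree and bounded $|\cdot|_1$. It is a unital $*$-algebra. Let $\mathcal Q$ be its closure in the norm $\sup_\nu\|\cdot\|$. Put

$$\mathcal E_t(X)=e^{\mathrm itK}Xe^{-\mathrm itK},\qquad \mathcal U=\{\mathcal E_t(e^{\mathrm isA_a}):\ s,t\in\mathbb R,\ a\le m\}.$$

**LEMMA 4.2.** *Conjugation by $e^{\mathrm itK}$, and by any element of $\mathcal U$, maps $\mathcal Q$ onto itself. Moreover, $UU'U^*U'^*\in\mathcal Q$ for all $U,U'\in\mathcal U$.*

*Proof.* Write $K=\sum h_i+V+cI$ and expand $\mathcal E_t(X)$ in the Dyson series with respect to $V$. The evolution generated by $\sum h_i$ maps monomials to monomials with the same support. If $X$ has degree $s$, then the $j$th term has degree $s+2\kappa j$. By (3.1), its $|\cdot|_q$-norm is at most

$$(4\kappa|V|_\infty|t|)^j\binom{s+j}{j}|X|_q,\qquad q=1,2. \tag{4.3}$$

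For each $\nu$ the integrals can be replaced by Riemann sums with arbitrarily small error.

The series (4.3) converges for $|t|<t_0$, where $t_0>0$ does not depend on $s$ or $\nu$. Hence $\mathcal E_t(\mathcal Q)\subset\mathcal Q$ for these $t$, and for all $t$ by the group property. The same argument with $A_a$ in place of $K$ proves the first assertion. By (3.1), $[A_a,X]$ is bounded for $X\in\mathcal Q_0$. So $s\mapsto e^{\mathrm isA_a}Xe^{-\mathrm isA_a}$ is norm continuous for every $X\in\mathcal Q$.

We next show that

$$[A_a,\mathcal E_t(A_b)]\in\mathcal Q\quad\text{for all }t. \tag{4.4}$$

Let $\partial_i(X)$ be the supremum of $\|[y,X]\|$ over matrices $y$ on mode $i$ with $\|y\|\le1$. Put $\partial(X)^2=\sum_i\partial_i(X)^2$. For a monomial $Y$ one has $\|[Y,X]\|\le\sum_{i\in\operatorname{supp}Y}\partial_i(X)$. Therefore

$$\|[A_a,X]\|\le C\,\partial(X),\qquad \partial(X)\le2|X|_2.$$

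Let $V_i$ be as in Lemma 3.2. The evolution generated by $K-V_i$ preserves $\partial_i$, so Duhamel's formula gives

$$\partial_i(\mathcal E_tX)\le\partial_i(X)+2\Big|\int_0^t\sum_jM_{ij}(V)\,\partial_j(\mathcal E_sX)\,ds\Big|.$$

By Gronwall's inequality, $\partial(\mathcal E_tX)\le e^{C|t|}\partial(X)$.

Let $\mathcal G_0$ consist of the sequences with bounded degree and bounded $|\cdot|_2$, and let $\mathcal G$ be its closure in the seminorm $\sup_\nu\partial(\cdot)$. By (4.3) with $q=2$, $\mathcal E_t(\mathcal G_0)\subset\mathcal G$ for $|t|<t_0$. The Gronwall bound and the group property then give $\mathcal E_t(\mathcal G)\subset\mathcal G$ for all $t$. By (3.1), $[A_a,\mathcal G_0]\subset\mathcal Q_0$, and hence $[A_a,\mathcal G]\subset\mathcal Q$. Since $A_b\in\mathcal G_0$, this proves (4.4).

For the second assertion we may conjugate by some $e^{\mathrm itK}$ and assume that $U=e^{\mathrm isA_a}$ and $U'=e^{\mathrm is'X}$ with $X=\mathcal E_t(A_b)$. Then $UXU^*=X+Y$, where

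$$Y=\mathrm i\int_0^se^{\mathrm iuA_a}[A_a,X]e^{-\mathrm iuA_a}\,du\in\mathcal Q.$$

The function $\Gamma(u)=e^{\mathrm iu(X+Y)}e^{-\mathrm iuX}$ solves $\Gamma'=\mathrm i\,\Gamma\,e^{\mathrm iuX}Ye^{-\mathrm iuX}$ with $\Gamma(0)=I$. The coefficient is a norm continuous function with values in $\mathcal Q$. Thus $UU'U^*U'^*=\Gamma(s')\in\mathcal Q$. ∎

Fix a free ultrafilter $\omega$ on the indices $\nu$. Bounded sequences of vectors, with the scalar product $\lim_\omega\langle\cdot,\cdot\rangle$ and modulo null sequences, form a Hilbert space. Let $\mathcal F$ be the closed subspace generated by the sequences $\xi$ for which $\langle\xi,(I+K)\xi\rangle$ is bounded.

By (4.2), $\psi\in\mathcal F$. The space $\mathcal F$ is invariant under $\mathcal Q$ by Lemma 3.2(b), and under $e^{\mathrm isA_a}$ by (3.2). It is also invariant under $e^{\mathrm itK}$ and under bounded sequences of operators on $R$. Let $\mathcal M$ be the von Neumann algebra on $\mathcal F$ generated by $\mathcal Q$, $\mathcal U$, and all $e^{\mathrm itK}$. Bounded sequences of operators on $R$ lie in its commutant $\mathcal M'$.

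A von Neumann algebra is *injective* if it is the range of a norm-one projection defined on all bounded operators. We use two known facts; see [7, section 6] and [6, sections 3.8 and 9.3].

- **(I1)** Algebras of type I are injective. So is the weak closure of a directed union of injective algebras. So is the algebra generated by an injective algebra and an abelian group of unitaries that normalizes it.
- **(I2)** If $\mathcal M$ is injective, $x_l\in\mathcal M$, and $y_l\in\mathcal M'$, then $\|\sum x_ly_l\|\le\|\sum x_l\otimes y_l\|$ for finite sums. The right side is the norm on $\mathcal F\otimes\mathcal F$.

**LEMMA 4.3.** *The algebra $\mathcal M$ is injective.*

*Proof.* Let $\mathcal N$ be the von Neumann algebra generated by $\mathcal Q$, and let $\mathcal Z$ be its center. We first prove that $\mathcal N$ is injective.

Take a sequence of modes $i=i(\nu)\in L$. Order the eigenvalues of $h_i$ increasingly, and retain those indices whose eigenvalues exist for $\omega$-almost all $\nu$ and have finite $\omega$-limit. The matrix units $e_{jk}$ in the eigenbasis, with $j,k$ retained, define elements of $\mathcal Q_0$.

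If $\langle\xi,(I+K)\xi\rangle$ is bounded, then by Lemma 3.2(b) the part of $\xi$ with $h_i>t$ has squared norm $\mathcal O(1/t)$. The remaining part involves at most $w(t)$ eigenvectors. Hence $\sum_je_{jj}=I$ strongly on $\mathcal F$, and the $e_{jk}$ generate a factor of type I.

Two sequences of modes give either the same factor or commuting factors. Finitely many of these factors together with $\mathcal Z$ generate an algebra of type I. By (I1), all of them together with $\mathcal Z$ generate an injective algebra $\mathcal N_0\subset\mathcal N$.

We claim that every $X\in\mathcal Q_0$ belongs to $\mathcal N_0$. For each $\nu$ number the modes $i_1,i_2,\dots$ by decreasing $\iota_i(X)$. Then $\iota_{i_l}(X)\le|X|_1/l$, and the limits $a_l=\lim_\omega\iota_{i_l}(X)$ are summable. Choose $l_\nu\to\infty$ along $\omega$ so slowly that

$$\lim_\omega\sum_{l\le l_\nu}|\iota_{i_l}(X)-a_l|=0.$$

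Fix $l_0$ and delete all monomials that contain a mode $i_l$ with $l_0<l\le l_\nu$. The resulting operator $X_0$ differs from $X$ on $\mathcal F$ by at most $\sum_{l>l_0}a_l$.

Each remaining monomial is a product $Y'Y''$, where $Y'$ acts on $i_1,\dots,i_{l_0}$ and $Y''$ acts on modes beyond $l_\nu$. For the product matrix units of the first $l_0$ modes we get

$$e_{\mathbf{jj}}X_0e_{\mathbf{kk}}=e_{\mathbf{jk}}X'',\qquad X''=\sum c\;Y'(\mathbf j,\mathbf k)\,Y''\in\mathcal Q_0.$$

Apart from a multiple of the identity, $|X''|_\infty\le|X|_1/l_\nu\to0$. By (3.1), $X''$ commutes with $\mathcal Q_0$ in the limit, so $X''\in\mathcal Z$. Summation over $\mathbf j,\mathbf k$ gives $X_0\in\mathcal N_0$. Letting $l_0\to\infty$ proves the claim, and $\mathcal N=\mathcal N_0$.

Now take $U_1,\dots,U_s\in\mathcal U$. By Lemma 4.2, $U_j$ normalizes the algebra generated by $\mathcal N$ and $U_1,\dots,U_{j-1}$. By (I1), adjoining these unitaries one at a time preserves injectivity. Passing to the directed union, we find that $\mathcal N$ and $\mathcal U$ generate an injective algebra. The group $e^{\mathrm itK}$ normalizes it, and (I1) applies once more. ∎

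### 4.3. Proof of Proposition 4.1

Suppose that for some $\varepsilon>0$ there is a sequence of problems in which the $\nu$th eigenvector is at distance greater than $\varepsilon$ from all vectors of rank at most $\nu$. Fix a small $t>0$ and a large $E$, both independent of $\nu$. Put

$$V_t=t^{-2}\sum_a(\cos tD_a-I),\qquad T=\min(K_L,E)+\min(K_R,E)+cI+V_t.$$

We have $\|V_t\|\le2m/t^2$ and

$$0\le V_t+\tfrac12\sum_aD_a^2\le\tfrac{t^2}{24}\sum_aD_a^4.$$

So (4.1) and Lemma 3.3 give

$$G\le K_L+K_R+cI+V_t,\qquad \langle\psi,T\psi\rangle\le Ct^2. \tag{4.5}$$

The operator $\min(K_L,E)$ belongs to $\mathcal M$. Indeed, extend $\min(|x|,E)$ periodically from a long interval $[-\ell,\ell]$. The extension is a uniform limit of trigonometric polynomials, and its value at $K_L$ converges strongly on $\mathcal F$ to $\min(K_L,E)$ as $\ell\to\infty$.

Since $e^{\mathrm itD_a}=e^{\mathrm itA_a}e^{-\mathrm it(B_a+x_a)}$, we can write $T=\sum x_ly_l$ as a finite sum with $x_l\in\mathcal M$ acting on $L$ and $y_l\in\mathcal M'$ acting on $R$. The list of terms is closed under adjoints, so $\widetilde T=\sum x_l\otimes y_l$ is self-adjoint.

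Apply (I2) to $\rho I-T$ with $\rho$ large. It shows that the bottom of the spectrum of $\widetilde T$ is at most $\lim_\omega\langle\psi,T\psi\rangle$. Hence there is a *finite* sum

$$\Xi=\sum_{j=1}^r\xi_j\otimes\xi_j'\in\mathcal F\otimes\mathcal F$$

whose Rayleigh quotient for $\widetilde T$ is less than $(C+1)t^2$.

Choose representing sequences for $\xi_j,\xi_j'$. For each $\nu$ they define a vector with four groups of indices $L,R,L',R'$. For $\omega$-almost all $\nu$ its Rayleigh quotient is less than $(C+1)t^2$, where $T$ acts on the groups $L$ and $R'$. This quotient is a weighted average of the quotients of the slices obtained by fixing the indices in $R$ and $L'$. Every slice has rank at most $r$. Thus there is a unit vector $\phi$ of rank at most $r$ with $\langle\phi,T\phi\rangle\le(C+1)t^2$.

Let $P$ be the product of the spectral projectors of $K_L$ and $K_R$ onto $[0,E]$. It does not increase the rank. The operator $T-V_t$ commutes with $P$ and is at least $E(I-P)$. Therefore

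$$E\|\phi-P\phi\|^2\le(C+1)t^2+\|V_t\|,$$

and by (4.5),

$$\langle P\phi,GP\phi\rangle\le\langle P\phi,TP\phi\rangle\le\langle\phi,T\phi\rangle+2\|V_t\|\,\|\phi-P\phi\|.$$

If $E$ is large enough in terms of $t$, then $\|P\phi\|\ge1/2$ and $\langle P\phi,GP\phi\rangle\le(C+2)t^2$. By (A4), for small $t$ the vector $\psi$ is within $\varepsilon$ of a multiple of $P\phi$. This is a contradiction for $\nu\ge r$. ∎

## 5. Decay of the singular values

To pass from Proposition 4.1 to a rate, we threshold $\psi$ in a norm that is stronger than the nuclear norm. The fields have large norms, so each rank-one term is charged for the deviation of the fields from a center. Different terms may use different centers.

Consider the words $\alpha$ in the letters $1,\dots,m$ in which each letter occurs at most three times, including the empty word. For $x\in\mathbb R^m$ and vectors on $L$ put

$$(e,e')_x=\sum_\alpha\langle(A-x)^\alpha e,(A-x)^\alpha e'\rangle,\qquad N_L(e)=\inf\Big\{\sum_k\|e_k\|_{x^{(k)}}:\ e=\sum_ke_k\Big\}.$$

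The infimum is over finite decompositions and arbitrary centers $x^{(k)}$. Define $(\cdot,\cdot)_y$ and $N_R$ in the same way using the $B_a$. Let $(\cdot,\cdot)_{xy}$ be the tensor product of the two scalar products.

**LEMMA 5.1.** *For all $x,y$, with constants depending only on $\kappa,g,m$,*

(a) *$N_L((A_a-x_a)e)\le C\|e\|_x$, and similarly on $R$;*

(b) *$\operatorname{Re}(\xi,G\xi)_{xy}\ge-C\|\xi\|_{xy}^2$.*

*Proof.* (a) Only commutator bounds are used, so we may take $x=0$ and $a=1$. Choose a smooth compactly supported $\chi$ with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. Then

$$A_1e=\sum_k\varphi_k(A_1-k)e',\qquad e'=(A_1+\mathrm i)^3e,\qquad \varphi_k(t)=\frac{\chi(t)(t+k)}{(t+k+\mathrm i)^3}.$$

Each derivative of $\varphi_k$ is $\mathcal O((1+k^2)^{-1})$. We estimate the $k$th summand with the center $(k,0,\dots,0)$.

Interchanging two adjacent letters of a word produces a commutator. By (3.3) and Lemma 3.2(a), the resulting term is a sum of bounded operators times shorter subwords. By induction, each of our words is therefore a sum of boundedly many terms $YA^\beta(A_1-k)^j$. Here $\|Y\|\le C$, $j\le3$, and $\beta$ is one of our words without the letter 1.

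Put $\varphi(t)=t^j\varphi_k(t)$. Duhamel's formula and Lemma 3.2(a) give $\|\operatorname{ad}_Se^{\mathrm itA_1}\|\le C(1+|t|)^{|S|}$. By Fourier inversion, $\|\operatorname{ad}_S\varphi(A_1-k)\|\le C/(1+k^2)$. Now (3.3) gives

$$\|A^\beta\varphi(A_1-k)e'\|\le\frac{C}{1+k^2}\sum_S\|A^{\beta\setminus S}e'\|\le\frac{C\|e\|_0}{1+k^2}.$$

Summation over $k$ proves (a).

(b) Let $\xi_\alpha$ run over the vectors obtained by applying to $\xi$ one word on each side, so that $\|\xi\|_{xy}^2=\sum\|\xi_\alpha\|^2$. This family is closed under deletion of letters. Expand $(\xi,G\xi)_{xy}$ by (3.3).

The terms with empty $S$ give $\sum\langle\xi_\alpha,G\xi_\alpha\rangle$. By (3.2), those with $|S|=1$ are bounded in total by $C\sum\langle\xi_\alpha,(\delta G+C/\delta)\xi_\alpha\rangle$. The others are bounded by $C\|\xi\|_{xy}^2$. Choose $\delta$ with $C\delta\le1$. ∎

*Proof of Theorem 2.1.* Call $e\otimes f$ an *atom* if $\|e\|_x\le1$ and $\|f\|_y\le1$ for some $x,y$. Atoms tend to zero as $|x|+|y|\to\infty$, so they form a compact set. Let $N$ be the norm whose unit ball is their convex hull. It dominates the nuclear norm of the unfolding, and $N(e\otimes f)\le N_L(e)N_R(f)$. Define

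$$\Phi(\tau)=\min_\phi\Big(\tfrac12\|\psi-\phi\|^2+\tau N(\phi)\Big).$$

*Starting value.* Let $\psi=\sum s_je_j\otimes f_j$ be the SVD, and take the mean values of the fields as centers. Lemma 3.3 gives $s_j\|e_j\|_x\le C$ and $s_j\|f_j\|_y\le C$. Keeping the terms with $s_j\ge\delta$ gives a vector $\phi$ with $N(\phi)\le C\delta^{-3}$. Proposition 4.1 with accuracy $1/4$ gives $\|\psi-\phi\|^2\le r\delta^2+1/16$. Hence $\Phi(\tau_0)\le1/4$ for a constant $\tau_0>0$ depending only on the parameters.

*Energy estimate.* Let $\phi$ be the minimizer for some $\tau\le\tau_0$, and put $\eta=\psi-\phi$ and $J=\eta/\tau$. The optimality conditions are

$$|\langle J,\xi\rangle|\le N(\xi)\ \text{ for all }\xi,\qquad \langle J,\phi\rangle=N(\phi).$$

Write $\phi$ as a positive combination of atoms whose coefficients sum to $N(\phi)$. Each atom $\xi=e\otimes f$ in this combination satisfies $\langle J,\xi\rangle=1$, and so $\|e\|_x=\|f\|_y=1$ for its centers $x,y$.

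The functional $e'\mapsto\langle J,e'\otimes f\rangle$ has norm one with respect to $\|\cdot\|_x$ and equals one at $e$. It is therefore $(e,\cdot)_x$. The same holds on $R$. Consequently

$$\langle J,Y\xi\rangle=(\xi,Y\xi)_{xy}\quad\text{whenever $Y$ acts on one side only.}$$

Up to such one-sided operators, $G$ equals $G'=\sum_a(A_a-x_a)(B_a-y_a)$. Thus

$$\langle J,G\xi\rangle=(\xi,G\xi)_{xy}-(\xi,G'\xi)_{xy}+\langle J,G'\xi\rangle.$$

By Lemma 5.1(a), the last term is bounded by $C$. The middle term is a sum of products of the numbers $(e,(A_a-x_a)e)_x=\langle J,(A_a-x_a)e\otimes f\rangle$ and their analogues on $R$. It is bounded for the same reason. Lemma 5.1(b) now gives $\operatorname{Re}\langle J,G\xi\rangle\ge-C_0$, where $C_0$ depends only on $\kappa,g,m$. Since $G\psi=0$,

$$\langle\eta,G\eta\rangle=-\langle\eta,G\phi\rangle\le C_0\tau N(\phi). \tag{5.1}$$

*Contraction.* We have $\langle\eta,\psi\rangle=\|\eta\|^2+\tau N(\phi)\le2\Phi(\tau)$. By (A4) and (5.1),

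$$\|\eta\|^2\le\gamma^{-1}C_0\tau N(\phi)+4\Phi(\tau)^2.$$

Since $\Phi(\tau)\le1/4$, it follows that $\Phi(\tau)\le(2+C_0/\gamma)\tau N(\phi)$. Using the same $\phi$ for the parameter $\tau/2$, we obtain

$$\Phi(\tau/2)\le\Phi(\tau)-\tfrac12\tau N(\phi)\le(1-\theta)\Phi(\tau),\qquad \theta=(4+2C_0/\gamma)^{-1}.$$

Take $\tau=2^{-k}\tau_0$, so that $\Phi(\tau)\le e^{-\theta k}/4$. Delete the singular values of $\phi$ that are smaller than $\tau$. The squared error of this step is at most $\tau N(\phi)\le\Phi(\tau)$. The remaining rank is at most $N(\phi)/\tau\le4^k\tau_0^{-2}$.

The total distance to $\psi$ is at most $3\sqrt{\Phi(\tau)}$. This is at most $\varepsilon$ for $k=\lceil2\theta^{-1}\ln(2/\varepsilon)\rceil$. The rank is then at most $C\varepsilon^{-3/\theta}$. ∎

## 6. Computation of the eigenpair

The algorithm adds one mode at a time and replaces the modes not yet added by a single mode of constant size. The effect of these modes is described by a constant number of parameters, and all values of the parameters on a grid are tried. At each stage the error is reduced again by a rounded iteration, so errors do not accumulate.

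### 6.1. Two auxiliary facts

**LEMMA 6.1.** *Under the assumptions of Theorem* 2.1, *for each $\delta>0$ there is an operator $S$ on $R$ with $\|S\|\le1$, whose rank is bounded in terms of $\delta$ and the parameters, such that*

$$\|S\psi-\psi\|\le\delta,\qquad \langle S\psi,GS\psi\rangle\le\delta.$$

*Proof.* With the SVD of $\psi$ as above, put $c_j=(s_j-\tau)_+$ and $\phi=\sum c_je_j\otimes f_j$. Then $\phi=S\psi$ for a contraction $S$ of rank at most $\tau^{-2}$. Put $\eta=\psi-\phi$.

Both $\|\eta\|^2$ and $\sum\tau c_j$ are at most $b(\tau)=\sum\min(s_j^2,\tau s_j)$. By Proposition 4.1, $b(\tau)\to0$ as $\tau\to0$, uniformly over the class.

Let $c_j>0$ and $\xi=e_j\otimes f_j$. For one-sided $Y$ we have $\langle\eta,Y\xi\rangle=\tau\langle\xi,Y\xi\rangle$. Up to one-sided terms $G$ equals $\sum\widehat A_a\widehat B_a$. Since $G\ge0$ and the singular values of $\eta$ are at most $\tau$,

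$$\operatorname{Re}\langle\eta,G\xi\rangle\ge-2\tau\sum_a\|\widehat A_ae_j\|\,\|\widehat B_af_j\|.$$

Use $\tau c_j\le s_j^2$, the inequality $\|\widehat Ae\|^4\le\|\widehat A^2e\|^2$ for unit $e$, and Hölder's inequality. With Lemma 3.3 they give

$$\langle\phi,G\phi\rangle=-\langle\eta,G\phi\rangle\le2\sqrt{b(\tau)}\sum_a\|\widehat A_a^2\psi\|^{1/2}\|\widehat B_a^2\psi\|^{1/2}\le C\sqrt{b(\tau)}.\qquad∎$$

Let $T_\tau$ be the TT-rounding procedure [19, Algorithm 2] in the version that deletes, in each unfolding in turn, all singular values not exceeding $\tau$. It does not increase the norm. Each truncation is a projection acting on the later modes, so it does not increase the earlier ranks. Hence $T_\tau(y)$ has TT-ranks at most $\|y\|^2/\tau^2$.

Suppose that $\|\phi\|\le1$ and that $\phi$ has TT-ranks at most $\rho$. If one truncation removes the part $u$ from $y$, then $\langle u,y\rangle=\|u\|^2$ and $|\langle u,\phi\rangle|\le\tau\sqrt\rho$. For tensors with at most $d+1$ modes it follows that

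$$\|T_\tau(y)-\phi\|^2\le\|y-\phi\|^2+2d\tau\sqrt\rho. \tag{6.1}$$

---

**Algorithm 1.** Rounded Richardson iteration.

**Require:** Hermitian $M$ and vector $z$ in the TT-format, $\|z\|\le1$; positive numbers $\mu,\beta,\tau$ with $\beta\mu\le1$; number of steps $n_{\rm it}$.

**Ensure:** Vector $y$ with a small value of $f(y)=\langle y,My\rangle+\mu\|y-z\|^2$.

1. $v:=0$.
2. **for** $j=1$ to $n_{\rm it}$ **do**
3. &emsp; $y_j:=v-\beta((M+\mu I)v-\mu z)$. Leave the loop if $\|y_j\|>1$.
4. &emsp; $v:=T_\tau(y_j)$.
5. **end for**
6. Return the $y_j$ with the smallest value of $f$.

---

**LEMMA 6.2.** *Let $M\ge0$ and $\beta(\|M\|+\mu)\le1$. For every $\phi$ with $\|\phi\|\le1$ and TT-ranks at most $\rho$, the output of Algorithm* 1 *satisfies*

$$f(y)\le f(\phi)+\frac1{\beta n_{\rm it}}+\frac{2d\tau\sqrt\rho}{\beta}.$$

*Proof.* We have $\|y_j\|\le(1-\beta\mu)\|v\|+\beta\mu\le1$, so the loop runs to the end. Put $u=(M+\mu I)v-\mu z$. Then $f(y_j)\le f(v)-\beta\|u\|^2$, and by convexity $f(v)\le f(\phi)+2\operatorname{Re}\langle u,v-\phi\rangle$. Hence

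$$\beta(f(y_j)-f(\phi))\le\|v-\phi\|^2-\|y_j-\phi\|^2.$$

Sum over $j$ and use (6.1). ∎

### 6.2. The sweep

Below, "polynomial" means bounded by $C(\Lambda/\varepsilon)^C$. Put

$$\mu_k=\mu_0=\min(1,\gamma)/800\quad(k<d),\qquad \mu_d=\mu_0\varepsilon^2.$$

Let $r$ be the rank bound of Lemma 6.1 for $\delta=\mu_0/100$. Put $r_k=\min(r,n_{k+1}\cdots n_d)$ for $1\le k<d$, and $r_0=r_d=1$.

For $L=\{1,\dots,k\}$, an SVD of the nonzero part of $\Sigma_L$ gives $H=H_L+H_R+\sum_{a=1}^mA_a'B_a'$, with Hermitian factors of polynomial norm. For a tuple $b=(b_0,\dots,b_m)$ of Hermitian $r_k\times r_k$ matrices define

$$M_k(b)=H_L\otimes I+I\otimes b_0+\sum_{a=1}^mA_a'\otimes b_a.$$

This operator acts on the first $k$ modes and one extra mode of size $r_k$. It is a sum of polynomially many Kronecker products, so it has a TT-representation of polynomial size. Let $\mathcal B_k$ be a grid of such tuples, with a sufficiently large polynomial range and a sufficiently small inverse polynomial step. The number of real coordinates is constant, so $\mathcal B_k$ has polynomial size.

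Lemma 3.2(b) gives $\langle\psi,h_k\psi\rangle\le C$. By (A3), $h_k$ therefore has a spectral projector $\Pi_k$ of bounded rank with $\|\psi-\Pi_k\psi\|\le1/20$. Let $\mathcal C_k$ be a $1/20$-net, of bounded size, in the set of contractions $\mathbb C^{r_{k-1}}\to\operatorname{range}(\Pi_k)\otimes\mathbb C^{r_k}$.

---

**Algorithm 2.** Smallest eigenpair.

**Require:** Operator (2.1) satisfying (A1)–(A4) and (2.2); accuracy $\varepsilon$.

**Ensure:** Unit vector $v$ in the TT-format with $\langle v,Gv\rangle\le\mu_d$.

1. $\mathcal L_0:=\{1\}$.
2. **for** $k=1$ to $d$ **do**
3. &emsp; **for** each $b\in\mathcal B_k$ **do**
4. &emsp;&emsp; For all $v\in\mathcal L_{k-1}$ and $\Theta\in\mathcal C_k$, run Algorithm 1 with $M=M_k(b)$, $z=(I\otimes\Theta)v$, $\mu=\mu_k$.
5. &emsp;&emsp; Among the nonzero outputs take the one with the smallest Rayleigh quotient for $M_k(b)$. Normalize it and put it into $\mathcal L_k$.
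6. &emsp; **end for**
7. **end for**
8. Return the element of $\mathcal L_d$ with the smallest Rayleigh quotient for $H$.

---

*Proof of Theorem 2.3.* By Corollary 2.2 there is a vector $\widetilde\psi$ with $\|\widetilde\psi\|\le1$ and polynomial TT-ranks $\rho$ such that

$$\|\widetilde\psi-\psi\|^2\le\frac{\mu_d}{100(1+\|G\|)}.$$

Choose $\beta^{-1}$, $\tau^{-1}$, and $n_{\rm it}$ polynomial, so that $\beta(\|M_k(b)\|+1)\le1$ on all grids and the two error terms of Lemma 6.2 sum to at most $\mu_d/100$.

Every output of Algorithm 1 has TT-ranks at most a fixed polynomial plus those of $z$. The ranks of $z$ are at most $r$ or those of $v$. So the ranks grow only additively in $k$. Also $|\mathcal L_k|\le|\mathcal B_k|$. The total cost is therefore polynomial.

For $1\le k<d$ let $S_k$ be given by Lemma 6.1. Let $Q_k$ be an isometry from $\mathbb C^{r_k}$ into the space of the modes $k+1,\dots,d$, whose range contains that of $S_k$. Put $Q_0=\psi$ and $Q_d=S_d=1$. We prove by induction that $\mathcal L_k$ contains a vector $v$ with

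$$\langle Q_kv,GQ_kv\rangle\le\mu_k. \tag{6.2}$$

This is clear for $k=0$. By (A4), (6.2) implies that $Q_kv$ is within $\sqrt{2\mu_k/\gamma}\le1/20$ of $\psi$, up to a phase.

The compression $Q_k^*GQ_k$ equals $M_k(b)$ for $b_0=Q_k^*(H_R-\lambda I)Q_k$ and $b_a=Q_k^*B_a'Q_k$. Add $\mu_kI/200$ to $b_0$ and round the tuple to the grid. This gives $b\in\mathcal B_k$ with

$$0\le Q_k^*GQ_k\le M_k(b)\le Q_k^*GQ_k+\mu_k/100.$$

Take the vector $v\in\mathcal L_{k-1}$ provided by the induction hypothesis. Take $\Theta\in\mathcal C_k$ within $1/20$ of $(\Pi_k\otimes Q_k^*)Q_{k-1}$, multiplied by the appropriate phase. Then $\|z-Q_k^*\psi\|\le3/20$. Since $\|Q_k^*\psi\|\ge19/20$, we have $\|z\|\ge4/5$.

We compare the output with $\phi=Q_k^*S_k\widetilde\psi$. This vector has norm at most one and TT-ranks at most $\rho$, because $Q_k^*S_k$ acts only on the modes after $k$. Moreover $\|\phi-z\|\le1/4$, and

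$$\langle\phi,M_k(b)\phi\rangle\le2\langle S_k\psi,GS_k\psi\rangle+2\|G\|\,\|\widetilde\psi-\psi\|^2+\frac{\mu_k}{100}\le\frac{\mu_k}{20}.$$

For $k=d$ the first summand is zero. By Lemma 6.2, the output $y$ satisfies

$$f(y)\le\mu_k\Big(\frac1{20}+\frac1{16}+\frac1{100}\Big)\le\frac{\mu_k}8.$$

Hence $\|y\|\ge4/5-8^{-1/2}>2/5$, and the Rayleigh quotient of $y$ for $M_k(b)$ is at most $\mu_k$. The vector selected in line 5 is at least as good, so (6.2) holds for $k$.

For $k=d$, (6.2) and (A4) give both assertions of the theorem. ∎

## 7. Example

On $[0,1]^d$ with zero boundary conditions consider

$$H=-\Delta+\sum_iU_i(x_i)+\sum_ic_i\cos(x_i-x_{i+1})+\frac1d\sum_{i<j}a_ia_j\cos(x_i-x_j), \tag{7.1}$$

where $U_i,c_i,a_i$ are real and uniformly bounded. Use the three-point scheme with $n$ points in each variable. Let $h_i$ be the shifted discretization of $-\partial_i^2+U_i$, and let $W_i^1,W_i^2$ be multiplication by $\cos x_i$ and $\sin x_i$. Then (A1) holds, and (2.2) holds with $m=4$.

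The matrices $W_i^\mu$ commute. The nonzero entries of $[W_i^\mu,[W_i^{\mu'},h_i]]$ lie on two diagonals and are products of two difference quotients of sines and cosines. Its norm is thus at most 2, which gives (A2). The $j$th eigenvalue of the one-dimensional discrete Laplacian is $4(n+1)^2\sin^2\frac{\pi j}{2(n+1)}\ge4j^2$, which gives (A3). All these bounds are independent of $n$ and $d$.

So whenever the gap of the discretized operator (7.1) is at least $\gamma$, its lowest eigenvector has approximate TT-ranks $C(\sqrt d/\varepsilon)^p$ on every grid. The eigenpair can then be computed at a cost polynomial in $d$, $n$, and $1/\varepsilon$. The gap remains an assumption.

The operator of [19, (5.1)] has this form when its pair coefficient $c_w$ is $\mathcal O(1/d)$. A fixed nonzero $c_w$ with $d\to\infty$ violates (A1) and is not covered.

## 8. Conclusion and future work

For few-body operators satisfying (A1)–(A4), bounded TT-ranks of the operator are enough to make the smallest eigenvalue problem polynomially tractable in the TT-format. Neither the interaction graph nor the total strength of the coupling across an unfolding enters the bounds. The rank estimate concerns one unfolding at a time, so it applies equally to the unfoldings of any tree format.

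The main limitation is quantitative. The exponent $p$ comes from elementary estimates, but Proposition 4.1 gives no value for $r$. This number enters the prefactor in Theorem 2.1 and the degree of the polynomial in Theorem 2.3. Algorithm 2 is therefore a proof of tractability and not a practical method. It also relies on (A4) and does not verify it.

An explicit bound on $r$ is the first open problem. A second is to treat coupling matrices of large rank but bounded Frobenius norm, which arise from suitably scaled Scholes-like operators [19] with general coefficients.

## REFERENCES

[1] N. Abrahamsen, *A polynomial-time algorithm for ground states of spin trees*, arXiv:1907.04862, 2019.

[2] D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, *Local tests of global entanglement and a counterexample to the generalized area law*, in Proc. 55th IEEE FOCS, 2014, pp. 246–255.

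[3] M. Ali, *Low-rank approximability and entropy area laws for ground states of unbounded Hamiltonians*, arXiv:1904.03507, 2019.

[4] I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, *An area law and sub-exponential algorithm for 1D systems*, arXiv:1301.1162, 2013.

[5] M. Bachmayr and R. Schneider, *Iterative methods based on soft thresholding of hierarchical tensors*, Found. Comput. Math., 17 (2017), pp. 1037–1083.

[6] N. P. Brown and N. Ozawa, *C\*-Algebras and Finite-Dimensional Approximations*, AMS, Providence, RI, 2008.

[7] A. Connes, *Classification of injective factors*, Ann. of Math., 104 (1976), pp. 73–115.

[8] D. Goderis, A. Verbeure, and P. Vets, *Non-commutative central limits*, Probab. Theory Related Fields, 82 (1989), pp. 527–544.

[9] D. Gottesman and M. B. Hastings, *Entanglement versus gap for one-dimensional spin systems*, New J. Phys., 12 (2010), 025002.

[10] M. B. Hastings, *An area law for one-dimensional quantum systems*, J. Stat. Mech., (2007), P08024.

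[11] D. Kim and T. Kuwahara, *Quantum complexity and generalized area law in fully connected models*, arXiv:2411.02140, 2024.

[12] D. Kim and T. Kuwahara, *Collectivity limits quantum entanglement*, arXiv:2609.36113, 2026.

[13] D. Kressner and A. Uschmajew, *On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems*, Linear Algebra Appl., 493 (2016), pp. 556–572.

[14] T. Kuwahara, I. Arad, L. Amico, and V. Vedral, *Local reversibility and entanglement structure of many-body ground states*, Quantum Sci. Technol., 2 (2017), 015005.

[15] T. Kuwahara and K. Saito, *Area law of noncritical ground states in 1D long-range interacting systems*, Nat. Commun., 11 (2020), 4478.

[16] Z. Landau, U. Vazirani, and T. Vidick, *A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians*, Nat. Phys., 11 (2015), pp. 566–569.

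[17] E. H. Lieb and D. W. Robinson, *The finite group velocity of quantum spin systems*, Comm. Math. Phys., 28 (1972), pp. 251–257.

[18] OpenAI, *A two-dimensional area law from a global spectral gap*, preprint, github.com/openai/math, 2026.

[19] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[20] V. B. Scholz and R. F. Werner, *Tsirelson's problem*, arXiv:0812.4305, 2008.
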